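# Single-Machine Scheduling with Exponential Processing Times and General Cost Functions: Speed Thresholds for Fixed Sequences and Dynamic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare fixed sequences with dynamic policies for $n$ jobs on a single machine. The processing times are independent and exponential, and each job has its own non-negative, non-decreasing expected cost function. For equal processing rates we find the critical speed at which a fixed sequence comes within a constant factor of the best dynamic policy on a unit-speed machine. It is the Hill–Kertz constant $\beta=1.341\ldots$: a constant factor is achievable at every speed above $\beta$, while at every speed below $\beta$ the loss can be exponential in $n$. Again for equal rates, the optimal dynamic cost is NP-hard to approximate within $\exp(n^{1-\varepsilon})$, yet at any fixed speed above one a randomized polynomial-time dynamic policy achieves a constant factor. For arbitrary rates, the critical speed against non-preemptive policies lies between $2.42$ and $2.556$. One backward index rule attains both upper bounds for sequences.

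**Key words:** Adaptivity gap, Dynamic policies, Exponential processing times, Single machine, Speed augmentation, Stochastic scheduling

## 1. Introduction

Consider $n$ jobs that wait at time zero for a single machine. Their processing times $p_j$ are independent and exponential, with rates $\lambda_j$ and means $\mu_j=1/\lambda_j$. Completing job $j$ at time $t$ costs $f_j(t)$, where $f_j$ is a stochastic process that is independent of the processing times and is not observed by the scheduler. We assume that $m_j(t)=\mathrm E[f_j(t)]$ is non-negative and non-decreasing, and that $\mathrm E[m_j(p_1+\dots+p_n)]<\infty$. This covers:

- (a) the expected weighted number of tardy jobs, with deterministic or random due dates;
- (b) the expected weighted tardiness;
- (c) expected weighted sums of powers of completion times, with job-dependent exponents.

A *sequence* fixes the order of the jobs in advance. A *non-preemptive policy* chooses each next job in the light of the history, and a *preemptive policy* may also switch jobs at any moment. Policies may randomize, and they keep the machine busy.

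Let $C_j(\pi)$ be the completion time of job $j$ under a policy $\pi$ at unit speed. A machine of speed $s$ divides all times by $s$, so the expected total cost is

$$\mathrm{ETC}_s(\pi)=\sum_{j=1}^n\mathrm E\big[m_j(C_j(\pi)/s)\big].\tag{1.1}$$

Write $\mathrm{OPT}^{\rm p}\le \mathrm{OPT}^{\rm np}$ for the infima of $\mathrm{ETC}_1$ over preemptive and non-preemptive policies. We ask how close a sequence, or any efficiently computable policy, can come to these values. The most relevant earlier work is as follows.

Derman et al. (1978) and Pinedo (1983) showed that simple priority orders are optimal for several due date objectives, under a common due date or compatibility conditions. Cai and Zhou (2005) studied the present model and proved that, if the increments of the functions $\lambda_jm_j$ are totally ordered, then this order gives an optimal sequence. They noted that the condition can fail for two simple costs, and listed the preemptive problem as open.

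For deterministic processing times and arbitrary non-decreasing costs, Cheung et al. (2017) gave a $(4+\varepsilon)$-approximation. There a dynamic policy has nothing to learn.

Dean et al. (2008) proved that sequences are within a constant factor of dynamic policies for *maximizing* the expected weight completed by a common due date. Bhalgat et al. (2011) gave an approximation scheme with slightly enlarged capacity. These results allow general distributions, but give no multiplicative bound on the weight that is late.

Moseley et al. (2026) proved #P-hardness of computing the optimal expected total completion time on parallel machines with two-point distributions. Dütting et al. (2026) compared online and clairvoyant scheduling of exponential jobs when the objective is the work done by a deadline.

We impose no ordering on the costs, and measure the value of information by extra speed, following Kalyanasundaram and Pruhs (2000). Let $\beta=1.341\ldots$ be the unique root above one of

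$$\int_0^1\frac{\mathrm dy}{\beta-1+y-y\ln y}=1.\tag{1.2}$$

This is the sharp constant of the prophet inequality for identically distributed variables (Hill and Kertz, 1982; Kertz, 1986; Correa et al., 2021). Our proofs use only its definition. For equal rates we establish three regimes.

1. At speed $s>\beta$, an explicit sequence costs at most a constant times $\mathrm{OPT}^{\rm p}$ (Theorem 1).
2. At speed $1<s<\beta$, every sequence may cost $e^{\Omega(n)}\,\mathrm{OPT}^{\rm np}$ (Theorem 2). A randomized polynomial-time dynamic policy still achieves a constant factor (Theorem 6).
3. At speed one, no polynomial-time policy is always within $\exp(n^{1-\varepsilon})$ of the optimum unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5). In contrast, the best sequence for equal rates is found by solving an assignment problem.

For arbitrary rates, a sequence is within a constant factor of $\mathrm{OPT}^{\rm np}$ at speeds above $2.556$, and may be exponentially worse below $2.42$ (Theorems 3 and 4). The constant factors depend only on the speed. The negative results use exponentially large weights.

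Section 2 contains the theorems and proofs, Section 3 gives two applications, and Section 4 concludes.

## 2. Main results

For a set $A$ of jobs, write $p(A)=\sum_{j\in A}p_j$ and $\mu(A)=\sum_{j\in A}\mu_j$. Let $\Gamma_k$ be a sum of $k$ independent unit exponentials. Put $J(u)=u-1-\ln u$ for $u\ge1$, and $J(u)=0$ for $u<1$. We use three standard facts.

- $\Pr(\Gamma_k>ku)\le e^{-kJ(u)}$, with equality up to a factor $e^{o(k)}$ for fixed $u$ (Chernoff and Cramér).
- A non-negative right-continuous supermartingale starting at $1$ reaches $\kappa$ with probability at most $1/\kappa$ (Ville).
- If positive random variables satisfy $\Pr(X>t)\le K\Pr(Y>t)$ for all $t\ge0$, then $\mathrm E[m_j(X)]\le K\,\mathrm E[m_j(Y)]$.

When the rates are equal we scale them to one. Under any policy, the completion epochs are then the first $n$ points of a unit Poisson process $N(t)$.

Define $F_j(A)=\mathrm E[m_j(p(A)/s)]$. In each non-empty set $A$ fix a job $a(A)$ of largest mean, and put

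$$\omega_j(A)=\frac{\mu_j}{2\mu(A)}+\frac12\mathbf 1\{j=a(A)\},\qquad j\in A.$$

These numbers sum to one.

**The backward rule.** Start with $A=\{1,\dots,n\}$ and all $y_j=1$. Repeat until $A$ is empty:

1. Choose $j\in A$ minimizing $y_jF_j(A)/\omega_j(A)$, and call the minimum $u_A$.
2. If $u_A>0$, subtract $u_A\omega_i(A)/F_i(A)$ from $y_i$ for every $i\in A$.
3. Put $j$ in the last free position and delete it from $A$.

The resulting sequence $\sigma_B$ requires $O(n^2)$ evaluations of the $F_j$. Sequencing backwards goes back to Lawler (1973), and the update is adapted from the primal–dual method of Mastrolilli et al. (2010).

**LEMMA 1.** *Let $\pi$ be a policy. Suppose that for each non-empty $A$ there are numbers $\alpha_j\ge0$, $j\in A$, such that*

$$\Pr(C_j(\pi)>t)\ge\alpha_j\Pr(p(A)>st)\quad\forall t\ge0,\qquad \sum_{j\in A}\omega_j(A)\alpha_j\ge\frac1K.\tag{2.1}$$

*Then $\mathrm{ETC}_s(\sigma_B)\le K\,\mathrm{ETC}_1(\pi)$. Moreover, some sequence $\sigma$ satisfies*

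$$\Pr(C_j(\sigma)/s>t)\le K\Pr(C_j(\pi)>t)\quad\text{for all } j \text{ and } t.\tag{2.2}$$

*Proof.* Sums over $A$ refer to the sets met by the rule for which $u_A>0$. Let $A_j$ be the set from which $j$ is deleted. The final values satisfy

$$y_j\ge0,\qquad y_jF_j(A_j)=0,\qquad 1-y_j=\sum_{A\ni j}u_A\omega_j(A)/F_j(A).$$

Each set in the last sum contains $A_j$, so $F_j(A_j)\le F_j(A)$. Hence

$$\mathrm{ETC}_s(\sigma_B)=\sum_j(1-y_j)F_j(A_j)\le\sum_Au_A.$$

By (2.1), $c_j=\mathrm E[m_j(C_j(\pi))]$ is at least $\alpha_jF_j(A)$. Therefore

$$\sum_Au_A\le K\sum_Au_A\sum_{j\in A}\frac{\omega_j(A)c_j}{F_j(A)}=K\sum_j(1-y_j)c_j\le K\,\mathrm{ETC}_1(\pi).$$

For (2.2), repeatedly put last a job of the remaining set with $\alpha_j\ge1/K$. □

**THEOREM 1.** *Suppose that the rates are equal and $s=(1+\delta)\beta$ with $\delta>0$. Then every preemptive policy satisfies (2.1) with $K=2(2+2/\delta)^{1+1/\delta}$. In particular, $\mathrm{ETC}_s(\sigma_B)\le K\,\mathrm{OPT}^{\rm p}$.*

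*Proof.* We construct one slowdown of the machine that serves for all $t$ at once. Let $k=|A|$ and $\Lambda(t)=kJ(st/k)$. Then

$$\Pr(p(A)>st)\le e^{-\Lambda(t)},\qquad \Lambda'(t)=(s-k/t)^+.$$

The function $I(r)=1-r+r\ln r$ decreases from $1$ to $0$ on $[0,1]$. Define $r(t)\in[0,1]$ by

$$I(r(t))=\min\{1,\Lambda'(t)/(1+\delta)\}.\tag{2.3}$$

For $0<y<1$, we have $r(t)>y$ exactly when $t<k/[(1+\delta)(\beta-I(y))]$. Thus (1.2) gives

$$\int_0^\infty r(t)\,\mathrm dt=\frac{k}{1+\delta}.\tag{2.4}$$

Let $Q$ be the law under which the policy is driven by a Poisson process of intensity $r(t)$, with points $T_i$. Its density on the history up to time $t$ is

$$D_t=\exp\Big(\int_0^t(1-r)\Big)\prod_{T_i\le t}r(T_i).$$

Under $Q$, the process $\ln D_t$ has independent increments. For $t'<t$,

$$\ln \mathrm E_Q[(D_t/D_{t'})^\delta]=\int_{t'}^t\big[\delta(1-r)+r(r^\delta-1)\big].$$

Write $r=e^{-x}$. We have $e^{-\delta x}\le1-\delta x+\delta^2x^2/2$ and $I(r)=r(e^x-1-x)\ge rx^2/2$. So the integrand is at most $\delta(1+\delta)I(r)\le\delta\Lambda'$, and this also holds when $r=0$. It follows that $Z_t=(D_te^{-\Lambda(t)})^\delta$ is a $Q$-supermartingale.

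Put $\kappa=2+2/\delta$. Let $q_j$ be the $Q$-probability that $Z_t\le\kappa$ for all $t$ and job $j$ is never completed. By Ville's inequality and (2.4),

$$\sum_{j\in A}q_j\ge k\Big(1-\frac1\kappa\Big)-\frac k{1+\delta}=\frac k\kappa .$$

For every $t$,

$$q_j\le Q(C_j>t,\ Z_t\le\kappa)\le\kappa^{1/\delta}e^{\Lambda(t)}\Pr(C_j>t).$$

Since $\omega_j(A)\ge1/(2k)$, condition (2.1) holds with $\alpha_j=\kappa^{-1/\delta}q_j$. □

The next theorem shows that $\beta$ cannot be lowered. In our lower bounds for sequences, the objective is the weighted number of tardy jobs, with deterministic due dates $d_j$ and weights

$$w_j=1/\Pr(p_1+\dots+p_n>sd_j).\tag{2.5}$$

The last job of any sequence then contributes exactly $1$ to $\mathrm{ETC}_s$, so it suffices to exhibit a cheap policy. Our policies give up less critical jobs after delays, an idea familiar from mixed-criticality scheduling (Baruah et al., 2012).

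**THEOREM 2.** *For $1\le s<\beta$ there are $c>0$ and arbitrarily large instances, with equal rates and the weighted number of tardy jobs as objective, in which every sequence $\sigma$ has $\mathrm{ETC}_s(\sigma)\ge e^{cn}\,\mathrm{OPT}^{\rm np}$.*

*Proof.* Take $r$ from (2.3) with $k=1$, $\delta=0$ and speed $\beta$. Let $\tau:[0,1]\to[0,1/(\beta-1)]$ be the inverse of $t\mapsto\int_0^tr$. Then $\tau'=1/r(\tau)\ge1$ is non-decreasing and integrable. Since $rJ(1/r)=I(r)$,

$$\int_0^xJ(\tau')=J(\beta\tau(x)).\tag{2.6}$$

Fix $\eta\in(0,1)$ with $3\eta s\le1-s/\beta$. Take $G$ classes of $k$ jobs each, so that $n=Gk$, and set

$$u_g=\eta+G\big[\tau(\tfrac gG)-\tau(\tfrac{g-1}G)\big],\qquad b_g=\eta^2n+k\sum_{h\le g}J(u_h),\qquad d_g=2\eta n+k\sum_{h\le g}u_h.$$

Class $g$ has due date $d_g$. By the choice of $\eta$,

$$sd_g/n\le s(\tau(g/G)+3\eta)\le\max\{1,\beta\tau(g/G)\}.$$

The step function with values $u_g-\eta$ tends to $\tau'$ in $L^1$ as $G\to\infty$, and $J$ is non-decreasing and $1$-Lipschitz. By (2.6) we can therefore fix $G$ so large that

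$$b_{g-1}\ge nJ(sd_g/n)+\eta^2n/2,\qquad g=1,\dots,G.\tag{2.7}$$

The policy keeps a counter, with $B_0=0$, and considers the classes in order. If $B_{g-1}\le b_{g-1}$, it processes class $g$, observes its duration $D_g$, and sets $B_g=B_{g-1}+kJ(D_g/k)$. Otherwise it postpones the class to the end and sets $B_g=B_{g-1}$.

We claim that class $g$ is on time if $B_g\le b_{g-1}$. In that case it is not postponed. Put

$$\tilde B_h=\min\{B_h,b_h\},\qquad x_h=(\tilde B_h-\tilde B_{h-1})/k\ge0.$$

Let $h\le g$ be a class that is not postponed, and let $h'$ be the next such class, with $h'=g+1$ if $h=g$. Then $\tilde B_{h-1}=B_{h-1}$ and $\tilde B_{h'-1}=B_h$. Hence $J(D_h/k)=x_h+\dots+x_{h'-1}$.

The inverse $U:[0,\infty)\to[1,\infty)$ of $J$ is concave and positive, and hence subadditive. So class $g$ ends no later than

$$k\sum_{h\le g}U(x_h)\le k\sum_{h\le g}u_h+\sum_{h\le g}\frac{u_h}{u_h-1}\,k\big(x_h-J(u_h)\big),$$

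where we used the tangent to $U$ at $J(u_h)$. The coefficients $u_h/(u_h-1)$ are positive, non-increasing and at most $2/\eta$. The partial sums of $k(x_h-J(u_h))$ equal $\tilde B_h-b_h+\eta^2n\le\eta^2n$. Summation by parts bounds the last sum by $2\eta n$, which proves the claim.

Since $\Pr(kJ(\Gamma_k/k)>x)\le e^{-x}$, the counter $B_g$ is stochastically at most $\Gamma_G$. As $k\to\infty$, a job of class $g$ is thus tardy with probability at most $e^{-b_{g-1}+o(n)}$. Its weight (2.5) is $e^{nJ(sd_g/n)+o(n)}$. By (2.7), the policy costs at most $e^{-\eta^2n/2+o(n)}$. □

We now allow arbitrary rates. Let $\mathrm{Li}_2(z)=\int_0^z-\ln(1-y)\,\mathrm dy/y$ and

$$s^\circ=\min_{0<z\le1}\frac{1+\mathrm{Li}_2(z)}z=2.555\ldots$$

**THEOREM 3.** *For arbitrary rates and $s=(1+\delta)s^\circ$ with $0<\delta\le1$, every non-preemptive policy satisfies (2.1) with $K=10^6/\delta^2$. In particular, $\mathrm{ETC}_s(\sigma_B)\le K\,\mathrm{OPT}^{\rm np}$.*

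*Proof.* At the minimizer $z=0.8996\ldots$, the first-order condition gives

$$\ell:=-\ln(1-z)=1+\mathrm{Li}_2(z)=zs^\circ<\ln10.$$

Fix $A$, let $a=a(A)$, and scale time so that $\mu_a=1$. Put $W=\mu(A)$ and $\varepsilon=\delta/4$. For jobs of $A$, let $S_i$ be the starting time, write $i\preceq j$ if $S_i\le S_j$, and let $V_j=\sum_{i\preceq j}\mu_i$.

Since $\mu_i\le1$,

$$\mathrm E\big[e^{2\varepsilon((1-\varepsilon)\mu_i-p_i)}\big]=\frac{e^{2\varepsilon(1-\varepsilon)\mu_i}}{1+2\varepsilon\mu_i}\le1.$$

The products of these variables, taken in processing order, form a supermartingale. So with probability at least $1-e^{-2\varepsilon}\ge\varepsilon$, all partial sums of $(1-\varepsilon)\mu_i-p_i$ are at most $1$. In that case

$$V_i\le S_i+\varepsilon W+2\qquad\forall i\in A.\tag{2.8}$$

Let $\mathcal E_j$ be the event that (2.8) holds, $a\preceq j$, and $V_j\ge(1-\varepsilon)W$. The jobs with the last property form a final segment of total mean at least $\varepsilon W$. Either $a$ belongs to this segment or it precedes all of it. Hence

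$$\sum_{j\in A}\omega_j(A)\Pr(\mathcal E_j)\ge\varepsilon^2/2.\tag{2.9}$$

Fix $j$ and $t$, and let $L=\min_{i\preceq j}(t-S_i)^+/\mu_i$. Whether $i\preceq j$ is known when $i$ starts, so

$$\mathrm E[e^{-L}]\le\Pr(S_j>t)+\sum_{i\in A}\Pr(i\preceq j,\ S_i\le t<C_i)\le2\Pr(C_j>t).\tag{2.10}$$

We show that every outcome in $\mathcal E_j$ satisfies

$$\Pr(p(A)>st)\le10^4e^{-L}.\tag{2.11}$$

This is trivial if $L=0$. Otherwise put $T=t+\varepsilon W+2$. By (2.8), $V_i+L\mu_i\le T$ for all $i\preceq j$. Taking $i=a$ gives $L\le T$, and taking $i=j$ gives $W\le2(t+2)$.

The function $\psi(y)=-\ln(1-zy)/y$ is increasing. For $i\preceq j$ and $x\in[V_i-\mu_i,V_i]$ we have $\mu_i\le\min\{1,(T-x)/L\}$. Therefore

$$\sum_{i\preceq j}\mu_i\psi(\mu_i)\le\int_0^T\psi\Big(\min\Big\{1,\frac{T-x}L\Big\}\Big)\mathrm dx=(T-L)\ell+L\,\mathrm{Li}_2(z)=T\ell-L.$$

The jobs after $j$ add at most $\varepsilon W\ell$. The sum over all of $A$ is the non-random number $\ln\mathrm E[e^{zp(A)}]$. As $zs=(1+4\varepsilon)\ell$, Chernoff's bound gives

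$$\ln\Pr(p(A)>st)\le-L+\ell(2+2\varepsilon W-4\varepsilon t)\le-L+4\ell,$$

which proves (2.11). By (2.9)–(2.11), condition (2.1) holds with $\alpha_j=\Pr(\mathcal E_j)/(2\cdot10^4)$. □

**THEOREM 4.** *If unequal rates are allowed, the conclusion of Theorem 2 holds for every $1\le s<2.42$.*

*Proof.* Choose $G$ so that $\eta=0.6/G$ satisfies $10\eta s\le2.42-s$. Put $t_g=0.4+g\eta$, and let the integer $M$ tend to infinity. There are two kinds of jobs.

- The *long* jobs have means $\mu_i=(1-1/M)^{i-1}$, for all $i\geq 1$ with $\mu_i\ge0.6$. The means before the $i$th add up to $x_i=M(1-\mu_i)$.
- The *short* jobs form $G$ classes, each of $hM$ jobs of mean $\eta/h$. The constant $h$ is so large that a class lasts longer than $\eta(1+1/G)M$ with probability at most $e^{-2M}$.

Thus $n=\Theta(M)$. Let $d_g=[0.4+2\eta+g\eta(1+1/G)]M$. The long jobs are due at $d_0$, and class $g$ is due at $d_g$.

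The policy processes the long jobs in order, as long as job $i$ can start by $x_i+\eta M$, and then postpones the rest. Next it considers the classes in order, postponing class $g$ unless it can start by $d_{g-1}$. For $0.4\le t\le1$, the first phase lasts beyond $(t+2\eta)M$ with probability at most

$$\sum_ie^{-((t+\eta)M-x_i)/\mu_i}\le n\,e^{-M[(t-0.4)/0.6+\eta]}.$$

Class $g$ is on time if the first phase ends by $d_{g-1}$ and no class overruns. So its jobs are tardy with probability at most $e^{-M[(g-1)/G+\eta]+o(M)}$. By Chernoff's bound, a long job is tardy with probability $e^{-\Omega(M)}$.

It remains to bound the weights (2.5). Let $p$ be the total processing time. For $\phi<1$, the quantity $M^{-1}\ln\mathrm E[e^{\phi p}]$ tends to

$$\Psi(\phi)=\mathrm{Li}_2(\phi)-\mathrm{Li}_2(0.6\phi)-Gh\ln(1-\phi\eta/h).$$

This limit is differentiable, with $\Psi'(0)=1$ and $\Psi'(1-)=\infty$. Under these conditions the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives

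$$\Pr(p>xM)=e^{-M\Psi^*(x)+o(M)},\qquad \Psi^*(x)=\sup_{0\le\phi<1}[\phi x-\Psi(\phi)].$$

Since $\mathrm{Li}_2(0.6)<0.73$, we have $\Psi(\phi)\ge\mathrm{Li}_2(\phi)-0.13\phi\ge2.42\phi-1$ on $[0,1)$. Hence $\Psi^*(2.42)\le1$. Also $\Psi^*=0$ on $[0,1]$, so convexity yields

$$\Psi^*(2.42t)\le(t-0.4)/0.6,\qquad 0.4\le t\le1.$$

For $g\ge1$ we have $sd_g/M\le s(t_{g-1}+4\eta)\le2.42t_{g-1}$, so the weights in class $g$ are at most $e^{M(g-1)/G+o(M)}$. The weights of the long jobs tend to $1$, because $sd_0/M<0.97$. The policy therefore costs $e^{-\Omega(M)}$. □

*Remark 1.* No speed makes Theorem 3 valid against preemptive policies. Take one job of rate $1$, due at $d=(n-1)/(2s\Delta)$, and $n-1$ jobs of rate $\Delta>s$, due at $D$. Use the weights (2.5). Process the first job, interrupting it at time $d$ if necessary in favour of the others. This costs at most $O(e^{-d})+ne^{sD}\Pr(\Gamma_{n-1}>\Delta(D-d))$, which tends to zero as first $D$ and then $n$ grow.

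*Remark 2.* Nor does any speed suffice for general distributions. Take $k>2s$ jobs of weight $1$, due at $1/(2s)$, each of length $1$ with probability $\theta$ and $0$ otherwise. Add a job of length $1$ and weight $\theta^{-k}$, due at $2$. Every sequence costs at least $1$ at speed $s$. Switching to the added job after the first non-zero length costs at most $k^2\theta$ at unit speed.

We return to equal rates and ask what efficient dynamic policies can achieve below speed $\beta$.

**THEOREM 5.** *Fix $\varepsilon>0$. Consider the expected weighted number of tardy jobs, with unit rates, due dates that take at most two values each, and data written in binary. It is NP-hard to approximate either $\mathrm{OPT}^{\rm p}$ or $\mathrm{OPT}^{\rm np}$ within $\exp(n^{1-\varepsilon})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy that can be constructed and simulated in polynomial time is always within this factor of either optimum.*

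*Proof.* **Step 1: a path problem.** Take a graph with vertices $1,\dots,v$, with $b$ edges, and with minimum vertex cover size $\nu$. All asymptotics are for $v\to\infty$. Let $q=2v$. A *path* is a real vector $(z_0,\dots,z_q)$ with $z_0=z_q=0$. Its energy is $H(z)=\frac12\sum_i(z_i-z_{i-1})^2$.

Define $\bar z_{2l}=2l(v-l)$, and interpolate linearly at odd indices. Then $H(\bar z)=\sum_{l=1}^v(v-2l+1)^2\le v^3-v$. For $0<i<q$, a path *reaches* $i$ if $z_i\ge h_i$, where $h_i=\bar z_i$ for even $i$ and $h_i=\bar z_i+1$ for odd $i$.

Attach $v^3$ *items* to each even index $0<i<q$. For each edge $\{l,l'\}$, attach one item to both $2l-1$ and $2l'-1$. There are fewer than $v^4$ items. Let $\mathrm{cov}(z)$ count those attached to an index that $z$ reaches. We claim that

$$V:=\max_z[\mathrm{cov}(z)-H(z)]=(v-1)v^3+b-H(\bar z)-\nu.\tag{2.12}$$

A path that misses an even index has value at most $(v-2)v^3+b$, which does not exceed the right side. Otherwise write $z=\bar z+x$, so that $x_{2l}\ge0$, and let $S=\{l:x_{2l-1}\ge1\}$. Summation by parts and $y^2/2\ge y-1/2$ give

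$$H(z)-H(\bar z)=H(x)+2\sum_lx_{2l}\ge\sum_{l\in S}(1-x_{2l-2}-x_{2l})+2\sum_lx_{2l}\ge|S|.$$

The number of edges meeting $S$, minus $|S|$, is at most $b-\nu$. Equality holds throughout when $x_{2l-1}=1$ on a minimum cover and $x=0$ elsewhere. Call this path $z^*$; its increments are at most $v$ in absolute value. This proves (2.12), so computing $V$ is NP-hard.

**Step 2: the instance.** For a constant integer $c\ge2$ put

$$\rho=v^c,\quad R=\rho\ln2,\quad M=\rho v^{16},\quad \xi=\sqrt{MR},\quad t_i=2Mi,\quad y_i=\xi h_i-\rho v^4.$$

There are $Mq$ *main* jobs, each charged $(e/2)^{Mq}$ if unfinished at $t_q$. Each item has $\rho$ jobs. For each index $i$ of the item, such a job is charged $(e/2)^{Mi}2^{-y_i}$ if unfinished at $t_i$.

These costs have the form $w_j\Pr(d_j<t)$, with $d_j$ taking at most two values. Rounding the charges to powers of two gives data of polynomial length and changes all costs by a bounded factor. Since $n\le3\rho v^{17}$, we can choose $c$ so that $n^{1-\varepsilon}=o(R)$.

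Let $Q$ give $N$ the intensity $1/2$. The original law has density $e^{-t/2}2^{N(t)}$ with respect to $Q$ up to time $t$. Put $Y_i=N(t_i)-Mi$, and let $X_i$ count the jobs charged at $t_i$. For every policy,

$$\mathrm{ETC}_1(\pi)=\mathrm E_Q\Big[2^{Y_q}X_q+\sum_{0<i<q}2^{Y_i-y_i}X_i\Big].\tag{2.13}$$

By Stirling's formula, an increment of $Y$ equals an integer $\Delta=o(M)$ with $Q$-probability

$$\exp\big(-\Delta^2/(2M)+O(|\Delta|^3/M^2+\ln M)\big).$$

Let $z$ be a path with increments at most $3v^2$ in absolute value. Let $Y^0$ be an integer vector with $Y^0_0=0$ and $|Y_i^0-\xi z_i|\le3\rho v^4$. Multiplying over the increments gives, uniformly,

$$Q(Y=Y^0)=\exp\big(-RH(z)+O(\rho/v+v\ln M)\big)=e^{-RH(z)+o(R)}.\tag{2.14}$$

**Step 3: both optima equal $e^{RV+o(R)}$.** Consider the event that $Y_i=\lceil\xi z_i^*\rceil$ for $i<q$ and $Y_q=\rho\,\mathrm{cov}(z^*)-1$. On this event some main job, or some job of an item covered by $z^*$, is unfinished at $t_q$. In the second case it is charged at an index with $Y_i-y_i\ge\rho v^4\ge Y_q$. Either way the integrand of (2.13) is at least $2^{Y_q}$. By (2.14), every policy costs at least $e^{RV-o(R)}$.

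For the upper bound, let $n_i=\lfloor Mi+y_i\rfloor-\rho v^4$. Call an index $0<i<q$ *triggered* if the $n_i$th completion occurs by $t_i$. Process main jobs, except that on triggering $i$ all unfinished jobs attached to $i$ are processed at once. Any other jobs go last. This policy is non-preemptive. Since $n_i=Mi+o(M)$, these diversions do not overlap, and all occur before the main jobs run out.

If $Y_i\ge y_i$ then $X_i=0$, so the sum in (2.13) is at most $qn$. Define a path by $z_i=(Y_i+3\rho v^4)/\xi$ for $0<i<q$. It reaches every triggered index, so $X_q>0$ implies $Y_q<\rho\,\mathrm{cov}(z)$. We split the contribution of $2^{Y_q}X_q$ into three parts.

- Outcomes with $Y_q\le0$ contribute at most $n$.
- Outcomes with some $|Y_i-Y_{i-1}|>2v^2\xi$ have $Q$-probability at most $2qe^{-4v^4R/3}$, and contribute at most $2qn$.
- There are at most $(2M+1)^q=e^{o(R)}$ other vectors $Y$. By (2.14), each contributes at most $ne^{R[\mathrm{cov}(z)-H(z)]+o(R)}$.

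As $V\ge0$, the total is at most $e^{RV+o(R)}$. An approximation within $e^{o(R)}$ therefore determines the integer $V$.

**Step 4: policies.** Given an integer $0\le V_0\le v^4$, add $k=\lfloor\rho/4\rfloor$ *test* jobs with due date $2k$ and weight $w_0=e^{R(V_0+1/2)}$. Let $\pi$ be within $e^{o(R)}$ of either optimum, and let $\theta$ be the probability that it finishes all test jobs on time.

Suppose $V\le V_0$. Process the test jobs first and then follow Step 3. This costs at most

$$kw_0e^{-kJ(2)}+2^ke^{RV+o(R)}=w_0e^{-\Omega(R)}.$$

Hence $\theta=1-o(1)$.

Suppose $V>V_0$. Putting the test jobs last costs at most $e^{RV+o(R)}$. If $\theta\ge1/2$, then the event that the test jobs are on time and $N(2k)\le2k+k^{2/3}$ has probability at least $1/3$. Its $Q$-probability is at least $(e/4)^ke^{-o(R)}$. Conditioning on this event changes the mean and the target of the first increment by $O(\rho)$, so (2.14) remains valid. Repeating the lower bound of Step 3 with $Y_q$ increased by $k$ gives

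$$\mathrm{ETC}_1(\pi)\ge(e/2)^ke^{RV-o(R)}=e^{RV+\Omega(R)},$$

a contradiction. Hence $\theta<1/2$. Repeated simulation of $\pi$ thus decides whether $V\le V_0$. □

Any extra speed removes this obstacle.

**THEOREM 6.** *Suppose that the rates are equal, and fix $s>1$. Given access to the values of the $m_j$, a randomized algorithm constructs in expected polynomial time a non-preemptive policy whose expected cost at speed $s$ is at most $K(s)\,\mathrm{OPT}^{\rm p}$. The constant $K(s)$ and the degree of the polynomial depend only on $s$.*

*Proof.* We may assume $s=1+\delta\le2$. Choose $\eta>0$ with $17\eta\ln(8/\delta)\le\delta/16$. Let $\Theta_0$ be a large constant power of $1+\eta^2$.

Divide the points of a unit Poisson process into consecutive batches, starting from $N_0=T_0=0$. Batch $i$ has $k_i=\lceil\eta\Theta_{i-1}\rceil$ points, and ends with point number $N_i$ at time $T_i$. Here $\Theta_i$ is $\Theta_{i-1}+k_i+T_i-T_{i-1}$ rounded up to a power of $1+\eta^2$. Given the whole history up to $T_i$, the law of the later $\Theta$'s depends only on $\Theta_i$.

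Put $\hat T_i=\Theta_i-N_i$, which increases with $i$. Since $\Theta_i\ge(1+\eta)\Theta_{i-1}$, the rounding errors sum geometrically, and

$$T_i\le\hat T_i\le T_i+\Theta_0+2\eta\Theta_i.\tag{2.15}$$

**Step 1: a delay of one batch is affordable.** Let a preemptive policy $\pi$ complete job $j$ in batch $\iota_j$. We claim that, for a constant $K_1$,

$$\Pr(\hat T_{\iota_j+1}>st)\le K_1\Pr(C_j>t)\qquad\forall t\ge0.\tag{2.16}$$

Since $\Pr(C_j>t)\ge e^{-t}$, we may assume that $t$ exceeds a large constant. We may also discard the event $N(2t)>6t$, which has probability at most $e^{-t}$.

Let $l$ be the first index with $\hat T_l>st$, and let $i=(l-2)^+$. The event in (2.16) implies $C_j>T_i$. As $T_{l-1}\le2t$, we have $N_{l-1}\le6t$ and $\Theta_{l-1}\le8t$. Consequently

$$i\le6t,\qquad N_l-N_i\le r:=\lfloor17\eta t\rfloor,\qquad N_l\le7t.$$

Now (2.15) gives $T_l\ge(1+\delta/2)t$. So either $C_j>t$, or there is an $i\le6t$ such that $T_i\le t$, $C_j>T_i$, and the next $r$ gaps after $T_i$ total at least $t-T_i+\delta t/2$. For fixed $i$, given the history at $T_i$, the last condition has probability at most

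$$(8/\delta)^re^{-(1-\delta/8)(t-T_i+\delta t/2)}\le e^{-(t-T_i)}e^{-\delta t/4}.$$

The factor $e^{-(t-T_i)}$ is the conditional probability of no point in $(T_i,t]$, which would force $C_j>t$. The second alternative thus has probability at most $(6t+1)e^{-\delta t/4}\Pr(C_j>t)$. This proves (2.16).

**Step 2: a linear program.** Let $T^*=n/\eta$ and $\bar m_j(t)=m_j(\min\{t,T^*\})$. Form the tree of histories $v=(\Theta_1,\dots,\Theta_i)$, $i\ge1$. Stop a history when $\Theta_i>4T^*$, merging all such values into one leaf. Histories are increasing sequences on a grid of $O(\log n)$ points, so the tree has polynomial size.

Use variables $x_{jv}\ge0$, subject to two kinds of constraints. For each job, the $x_{jv}$ sum to one along every path from the root to a leaf. At each inner node of depth $i$, $\sum_jx_{jv}\le k_i$. Minimize $\sum_{j,v}\Pr(v)c_{jv}x_{jv}$, where

$$c_{jv}=\mathrm E[\bar m_j(\hat T_{i+1}/s)\mid v]\ \text{ at inner nodes},\qquad c_{jv}=m_j(T^*)\ \text{ at leaves}.$$

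The coefficients are non-negative, so computing them within a factor of two affects only $K(s)$.

A feasible solution is $x_{jv}=\Pr(\iota_j=i\mid v)$ at inner nodes and $x_{jv}=\Pr(\iota_j\ge i\mid v)$ at leaves, by the Markov property above. At a leaf, $\iota_j\ge i$ implies $N_i\le n+\eta\Theta_i$, and so $\hat T_i\ge2T^*$. This solution therefore has value $\sum_j\mathrm E[\bar m_j(\hat T_{\iota_j+1}/s)]$. By (2.16), the optimum of the program is at most $K_1\mathrm{OPT}^{\rm p}$.

**Step 3: rounding.** Solve the program and draw independent uniform variables $U_j\in(0,1)$. On each path, assign job $j$ to the first node at which its cumulative $x_{jv}$ reaches $U_j$.

For large $\Theta_0$ we have $k_{i+1}\ge(1+\eta/2)k_i$. By Chernoff's bound, an inner node of depth $i$ receives more than $k_{i+1}$ jobs with probability at most $e^{-\eta^3\Theta_i/18}$. At most $2^h$ inner nodes end in the value $(1+\eta^2)^h$. So for large $\Theta_0$, with probability at least $1/2$, no node is overloaded. Redraw until this holds; the conditioning at most doubles the expected cost.

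The policy generates the batches itself. In batch $i+1$ it processes the jobs assigned to the current node of depth $i$; there are none for $i=0$. It completes the $k_{i+1}$ gaps with simulated unit exponentials, which take no machine time. At a leaf it processes all remaining jobs.

The batches have the law described above, independently of the $U_j$. A job assigned to an inner node of depth $i$ ends by $\hat T_{i+1}$. Hence the expected cost under $\bar m_j$ at speed $s$ is at most $2K_1\mathrm{OPT}^{\rm p}$.

Finally, $m_j-\bar m_j$ is non-decreasing and vanishes on $[0,T^*]$. For $t\ge T^*$,

$$\Pr(\Gamma_n>st)\le(8/\delta)^ne^{-(1-\delta/8)st}\le e^{-t}\le\Pr(C_j(\pi)>t).$$

Every job ends by the total processing time, so this part of the cost adds at most $\mathrm{OPT}^{\rm p}$. □

## 3. Examples of applications

The first example needs no extra speed, and the second needs no cost functions.

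**EXAMPLE 1.** A manufacturer has orders whose delay costs grow at different polynomial rates. Suppose that $m_j(xt)\le x^\gamma m_j(t)$ for all $x\ge1$, $t\ge0$ and $j$. This includes the costs $2t$ and $t^2$, for which Cai and Zhou (2005) observed that their ordering condition fails.

Every sequence then satisfies $\mathrm{ETC}_1\le s^\gamma\mathrm{ETC}_s$. By Theorem 3, the backward rule computed for $s=2s^\circ$ and run on the original machine is within a factor of $\mathrm{OPT}^{\rm np}$ that depends only on $\gamma$. This holds for any rates and any number of orders.

**EXAMPLE 2.** A laboratory tests items one at a time, with independent exponential test times of equal mean. It reorders and interrupts tests as delays develop. Each customer has been promised bounds on the probability of waiting beyond various dates, and some of these probabilities are very small. The laboratory would like to announce the order in advance instead.

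By Theorem 1 and (2.2), equipment that is 35% faster admits one fixed order that keeps all these promises at once, up to a common factor. The factor does not depend on the number of customers or on how small the probabilities are. By Theorem 2, equipment that is 34% faster does not suffice in general: every fixed order may break some promise by a factor exponential in the number of customers.

## 4. Concluding remarks

When the cost functions are not ordered, dynamic policies can be exponentially better than sequences, and they are hard to approximate even for identically distributed jobs. Measured in speed, both effects are bounded. For equal rates, any extra speed permits an efficient constant-factor policy, and the critical speed for sequences is exactly the Hill–Kertz constant. We have not tried to optimize the constant factors, which are large.

Several questions remain. We have not settled the behaviour at $s=\beta$ itself. For arbitrary rates, the critical speed is located only within $[2.42,2.556]$, and we do not know whether Theorem 6 extends. It would also be interesting to explain the constant $\beta$ by a direct reduction to the prophet inequality.

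## References

Baruah, S., Bonifaci, V., D'Angelo, G., Li, H., Marchetti-Spaccamela, A., Megow, N. and Stougie, L. (2012), Scheduling real-time mixed-criticality jobs. *IEEE Transactions on Computers* 61, 1140–1152.

Bhalgat, A., Goel, A. and Khanna, S. (2011), Improved approximation results for stochastic knapsack problems. *Proceedings of SODA 2011*, 1647–1665.

Cai, X. and Zhou, X. (2005), Single-machine scheduling with exponential processing times and general stochastic cost functions. *Journal of Global Optimization* 31, 317–332.

Cheung, M., Mestre, J., Shmoys, D.B. and Verschae, J. (2017), A primal-dual approximation algorithm for min-sum single-machine scheduling problems. *SIAM Journal on Discrete Mathematics* 31, 825–838.

Correa, J., Foncea, P., Hoeksma, R., Oosterwijk, T. and Vredeveld, T. (2021), Posted price mechanisms and optimal threshold strategies for random arrivals. *Mathematics of Operations Research* 46, 1452–1478.

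Dean, B.C., Goemans, M.X. and Vondrák, J. (2008), Approximating the stochastic knapsack problem: the benefit of adaptivity. *Mathematics of Operations Research* 33, 945–964.

Dembo, A. and Zeitouni, O. (1998), *Large Deviations Techniques and Applications*, 2nd edn., Springer, New York.

Derman, C., Lieberman, G. and Ross, S. (1978), A renewal decision problem. *Management Science* 24, 554–561.

Dütting, P., Feldman, M. and Molina, M. (2026), Optimal online stochastic matching. arXiv:2610.19866.

Hill, T.P. and Kertz, R.P. (1982), Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability* 10, 336–345.

Kalyanasundaram, B. and Pruhs, K. (2000), Speed is as powerful as clairvoyance. *Journal of the ACM* 47, 617–643.

Kertz, R.P. (1986), Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *Journal of Multivariate Analysis* 19, 88–112.

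Lawler, E.L. (1973), Optimal sequencing of a single machine subject to precedence constraints. *Management Science* 19, 544–546.

Mastrolilli, M., Queyranne, M., Schulz, A.S., Svensson, O. and Uhan, N.A. (2010), Minimizing the sum of weighted completion times in a concurrent open shop. *Operations Research Letters* 38, 390–395.

Moseley, B., Pruhs, K., Uetz, M. and Zhou, R. (2026), Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.
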